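# One Survey Bit per Person Suffices for Near-Minimax Causal Inference under Neighborhood Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments with spillovers are usually designed from a census of the network. With partial network data, existing guarantees for policy effects rely on a generative model for the graph or on a restrictive model for outcomes. We show that neither is needed if the survey is randomized and precedes treatment. Take any undirected network on $n$ people whose two-step neighborhoods have at most $D$ members, and let bounded outcomes depend arbitrarily on own and friends' treatments. Shuffle the roster, color each name red or blue at random, and ask everyone one question: *is the first name that belongs to you or a friend red?* Given accurate answers and the bound $D$, one experiment estimates the contrast between any two assignment vectors with mean squared error $O\big((D/n)\log(en/D)\big)$. For the global treatment effect, the worst-case error with the entire network in hand is of order $D/n$. If $D=o(n)$ and outcomes are nondegenerate, the estimator is asymptotically normal, and standard errors that ignore dependence are valid. For fixed odd $T$, ordinary aggregated relational data on $T$ random groups give the rate $(D/n)^{(T+1)/(T+2)}$. In contrast, data on a bounded number of fixed traits do not permit uniform consistency once $D\ge\log_2 n$. When $D$ and $n/D$ grow polynomially, no estimator can remove the logarithm under our design.

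## 1 INTRODUCTION

A vaccine, a subsidy or a piece of news given to one person can change the outcomes of that person's friends. The effect of a policy is then a contrast between two assignment vectors, and it cannot be read off a comparison of treated and untreated people. Designs that recover it give the same policy to whole neighborhoods, and they use the network to find those neighborhoods (Ugander and Yin, 2023; Kandiros et al., 2024).

A network census is expensive, so researchers turn to cheaper measurements. The best known is aggregated relational data (ARD), in which respondents count their friends in a few groups. Wilkins-Reeves et al. (2026) develop causal inference from such measurements of a single network. They fit a generative graph model and average exposures over the fitted law. Their theory needs a correct exposure map, a correct graph model, and a graph estimate that converges faster than the sampling error. They list graph-model misspecification and sparse or heavy-tailed networks among the main open problems. Behind these lies a more basic question: how much does an experimenter need to learn about the network?

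This paper shows that one bit per person is enough to come within a logarithmic factor of the worst-case precision of a census.

Our approach is design-based. Each person receives the policy attached to the first name on a random list that is either their own or a friend's. The person at the top of the list is therefore surrounded by a single policy. People further down may have lost some friends to earlier names, and we never learn whether this happened or how likely it was. However, on every graph, the expected outcome as a function of list position is a Poisson mixture. One explicit kernel extrapolates all such mixtures to the top of the list, with exponentially small bias.

Throughout, the network is fixed before treatment and the roster is known. Everyone answers accurately, and the survey itself does not affect outcomes. The experimenter assigns treatment after the survey and observes outcomes once. The method therefore applies to new experiments, whereas that of Wilkins-Reeves et al. (2026) can also be applied to existing ones.

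Table 1 summarizes the results. Section 2 describes the environment and the survey. Section 3 gives the risk bound, the central limit theorem, and extensions to heavy tails, unknown $D$, ordinary ARD and multi-step interference. Section 4 gives lower bounds. Appendix A contains all proofs.

**Table 1:** Worst-case mean squared error for the global effect, with $n\ge4$ and $\log_2 n\le D\le n/2$.

| Network information before assignment | Error | Source |
|---|---|---|
| None | at least $1/8$ | Theorem 4.1(b) |
| ARD on $K\le n/(2D)$ fixed cells | at least $1/(8K)$ | Theorem 4.1(b) |
| ARD on $T$ random groups, $T$ odd | at most $C_T(D/n)^{(T+1)/(T+2)}$ | Theorem 3.5 |
| **One bit per person** | at most $C(D/n)\log(en/D)$ | Theorem 3.2 |
| Entire network | of order $D/n$ | Kandiros et al. (2024); Theorem 4.1(a) |

### 1.1 RELATED WORK

We draw on three literatures. The first studies arbitrary neighborhood interference on a known graph, within the framework of Aronow and Samii (2017). Kandiros et al. (2024) estimate the global effect with variance of order $1/n$ times the largest eigenvalue of the two-step graph. That eigenvalue is at most $D$. Kandiros et al. (2026) refine this bound and prove lower bounds; see also Karwa and Airoldi (2026).

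Our assignment law is not new: it is the 1-hop-max design of Ugander and Yin (2023). Their estimators require exposure probabilities and realized exposures, both computed from the graph. What is new here is that the design can be run from one bit per person and analyzed, at nearly the minimax rate, without either quantity. Concentrating on a sparse set of focal units is the idea of ego-cluster designs (Saint-Jacques et al., 2019). The survey answer is a one-bit minwise hash of the respondent's neighborhood (Broder, 1997; Li and König, 2010).

The second literature treats unknown or partially observed graphs. ARD methods typically rest on a generative model (Breza et al., 2020, 2023; Wilkins-Reeves et al., 2026). Tseng (2026) studies model-free corrections and treatment-specific ARD questions for a linear spillover slope. Other work estimates the global effect by restricting outcomes:

- Yu et al. (2022) assume additive effects and baseline information.
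- Cortez et al. (2022) assume low-order interactions and extrapolate across several rollout stages.
- Shankar et al. (2024) assume low-order interactions and known supersets of the neighborhoods.

Sävje et al. (2021) need no graph, but their estimand is an average direct effect. Basse and Airoldi (2018) and Karwa et al. (2026) study the limits of designs that ignore the graph. To our knowledge, no earlier method approaches the full-network rate under arbitrary neighborhood interference using a bounded number of bits from each person.

The third literature estimates one coefficient of a mixture by bounding a generating function in the complex plane. We borrow this technique from work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

## 2 ENVIRONMENT

Let $G$ be a simple undirected graph on $\{1,\dots,n\}$. It is fixed and unknown. Write $N_i$ for the set consisting of $i$ and its friends. The two-step neighborhood of $i$ is $B_i=\bigcup_{j\in N_i}N_j$, and $b_i=|B_i|$. Note that $e\in B_i$ if and only if $i\in B_e$. If degrees are at most $d$, then $b_i\le 1+d^2$. The letters $C$ and $c$ denote positive absolute constants that may change between appearances.

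### 2.1 OUTCOMES AND POLICY CONTRASTS

**Assumption 2.1** (Neighborhood interference). *Each potential outcome $Y_i(\boldsymbol a)$, $\boldsymbol a\in\{0,1\}^n$, lies in $[-1,1]$ and depends on $\boldsymbol a$ only through $(a_j)_{j\in N_i}$.*

The assumption permits thresholds, interactions of every order, and a different response function for each person. A structural model with random shocks is covered by conditioning on the shocks, which may be arbitrarily dependent across people.

Fix two assignment vectors $\boldsymbol a^+$ and $\boldsymbol a^-$. The target is their contrast on the realized graph,

$$\tau=\frac1n\sum_{i=1}^n\big(Y_i(\boldsymbol a^+)-Y_i(\boldsymbol a^-)\big).$$

The **global effect** is the case $\boldsymbol a^+=\boldsymbol 1$, $\boldsymbol a^-=\boldsymbol 0$.

For $1\le D\le n$, let $\mathcal M(n,D)$ be the class of graphs and outcomes that satisfy Assumption 2.1 and $\max_i b_i\le D$. A procedure runs a survey, chooses an assignment $\boldsymbol A$, observes $Y_i=Y_i(\boldsymbol A)$ for all $i$, and returns $\widehat\tau$. Its **risk** is the supremum of $\mathbb E(\widehat\tau-\tau)^2$ over $\mathcal M(n,D)$.

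### 2.2 THE ONE-BIT MEASUREMENT

**Definition 2.2** (List design). *Independently give each person a position $\xi_i\sim\mathrm{Exp}(1)$ and a uniform color $\sigma_i\in\{+1,-1\}$. Let $F(j)$ be the member of $N_j$ with the smallest position. Person $j$ reports the color $G^*_j=\sigma_{F(j)}$, and receives $A_j=a_j^+$ if $G_j^*=+1$ and $A_j=a_j^-$ otherwise.*

The experimenter does not learn $F(j)$. The design has no tuning parameter, so the same questionnaire serves for every graph. We call $(\xi_i,\sigma_i)$ the **mark** of $i$.

## 3 INFERENCE

If $i$ precedes everyone else in $B_i$, then $F(j)=i$ for all $j\in N_i$, and so $Y_i=Y_i(\boldsymbol a^{\sigma_i})$. Inverse probability weighting is unavailable, because we observe neither this event nor its probability.

A first attempt is to compare colors among the first $M$ names. The variance is of order $1/M$ and the bias is at most of order $MD/n$, which gives only the rate $(D/n)^{2/3}$. To do better, we use the later names to cancel the bias.

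### 3.1 THE TARGET AS A BOUNDARY VALUE

Let $\mu_i^\sigma(t)=\mathbb E[Y_i\mid \xi_i=t,\sigma_i=\sigma]$.

**Lemma 3.1** (Poisson representation). *Under Assumption 2.1, if $b_i\le D$, then for each $\sigma$ there are numbers $c_k\in[-1,1]$, with $c_0=Y_i(\boldsymbol a^\sigma)$, such that*

$$\mu_i^\sigma(t)=\sum_{k\ge0}c_k\,e^{-Dt}\frac{(Dt)^k}{k!}\qquad(t\ge0).$$

The graph and the response function enter only through the coefficients $c_k$. It therefore suffices to find one weight function that keeps the term $k=0$ and nearly annihilates the others.

For $D,L\ge1$, put $\lambda=LD$ and define

$$\kappa(u)=\sum_{m\ge0}\frac{(-u)^m}{m!\,(m+1)!}=\frac{J_1(2\sqrt u)}{\sqrt u},\qquad w(t)=\lambda\,\kappa(\lambda t)\,e^{-Dt},$$

where $J_1$ is the Bessel function of order one. Dividing by the density of $\xi_i$ gives $W(t)=e^tw(t)$. The estimator is

$$\widehat\tau=\frac2n\sum_{i=1}^n\sigma_i\,W(\xi_i)\,Y_i. \tag{1}$$

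The weight on $Y_i$ depends only on the mark of $i$. The survey answers are used only to assign treatment.

### 3.2 RISK AND ASYMPTOTICS FOR A SINGLE NETWORK

**Theorem 3.2** (One bit suffices). *Use the list design and the estimator (1) with $L=2\log(en/D)$. On $\mathcal M(n,D)$,*

$$\mathbb E(\widehat\tau-\tau)^2\le C\,\frac Dn\,\log\frac{en}D. \tag{2}$$

*More generally, take any $D,L\ge1$, any graph, and any outcomes satisfying Assumption 2.1. If $\pi_D$ is the fraction of people with $b_i>D$, then*

$$\mathbb E(\widehat\tau-\tau)^2\le C\Big[\frac{LD}n+\frac{\sqrt L}{n^2D}\sum_{i=1}^n b_i^2+e^{-L/2}+\sqrt L\,\pi_D^2\Big]. \tag{3}$$

The proof is in Appendix A.3. No graph is estimated, so there is no graph-learning rate to verify. The estimator is consistent whenever $D=o(n)$. By Theorem 4.1(a), uniform consistency for the global effect requires this condition even with a census.

The general bound covers networks with hubs. Also, since the design does not involve $D$, this parameter can be chosen after the experiment.

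**Corollary 3.3** (Heavy tails and unknown $D$). *Suppose Assumption 2.1 holds and the list design is used.*

*(a) Suppose $n^{-1}\sum_i b_i^q\le D_q^q$ for known $q\ge2$ and $D_q\le n$. Then (1), suitably tuned, has mean squared error at most $C(D_q/n)^{2q/(2q+1)}\log(en/D_q)$.*

*(b) For each $\alpha\in(0,1)$ there is an estimator, using only marks and outcomes, whose error on every graph is at most $C\log(en)\sqrt{\max_i b_i/(\alpha n)}$ with probability at least $1-\alpha$.*

**Feasible variance estimation.** Network-robust variance estimators need to know which pairs of people are dependent, and the survey does not reveal this. It turns out that the dependence is negligible to first order. Define

$$\widehat s^{\,2}=\frac4{n^2}\sum_{i=1}^nW(\xi_i)^2Y_i^2,\qquad v_n=\frac1{2n}\sum_{i=1}^n\big(Y_i(\boldsymbol a^+)^2+Y_i(\boldsymbol a^-)^2\big).$$

**Theorem 3.4** (Asymptotic normality). *Consider any sequence of populations in $\mathcal M(n,D_n)$ with $D_n/n\to0$ and $\liminf v_n>0$. Tune (1) with $D=D_n$ and $L=2\log(en/D_n)$. Then*

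$$\frac{\widehat\tau-\tau}{\widehat s}\to_d N(0,1),\qquad \frac{\widehat s^{\,2}}{4v_nLD_n/n}\to_P1.$$

Thus $\widehat\tau\pm1.96\,\widehat s$ has asymptotic coverage exactly 95%, even when neighborhoods grow almost as fast as the population.

**A concrete workflow.**

1. Draw positions and colors, and sort the roster by position.
2. Ask each person for the color of the first name that is their own or a friend's.
3. Assign the corresponding policy and measure outcomes.
4. Report $\widehat\tau$ and $\widehat s$.

The list can be cut at position $L/D$, which leaves at most $Ln/D$ names on average. People who find no name receive a default policy, and unlisted people are dropped from (1). The bound (2) still holds (Appendix A.3).

### 3.3 ORDINARY AGGREGATED RELATIONAL DATA

The same principle works with a standard ARD questionnaire, provided that its groups are random. Fix $m\ge1$. Draw independent groups $S_1,\dots,S_{2m}$, each containing each person independently with probability $\rho$. Ask everyone how many friends they have in each of the first $T=2m-1$ groups.

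Give $j$ the treatment $a_j^+$ if the first group that meets $N_j$ has an odd index. Give $a_j^-$ otherwise, including when no group meets $N_j$. This rule does not depend on $S_{2m}$, so no question about that group is needed. The estimator is a Richardson extrapolation:

$$\widehat\tau_m=\frac1{n\rho}\Big[\sum_{i\in S_1}Y_i-\sum_{k=1}^m(-1)^{k+1}\binom mk\sum_{i\in S_{2k}}Y_i\Big].$$

**Theorem 3.5** (ARD without a graph model). *Let $\rho=(D/n)^{1/(2m+1)}/(4mD)$. On $\mathcal M(n,D)$,*

$$\mathbb E(\widehat\tau_m-\tau)^2\le161\,m^24^m\,(D/n)^{(T+1)/(T+2)}.$$

One question gives the exponent $2/3$, and nine give $10/11$. As $n/D\to\infty$, taking $m=\lceil\sqrt{\log(n/D)}\rceil$ gives the rate $(D/n)^{1-o(1)}$. Only whether each count is zero is used.

**Corollary 3.6** (Multi-step interference). *Suppose outcomes lie in $[-1,1]$ and depend on treatments within distance $r$. Suppose also that balls of radius $2r$ have at most $D$ members. Then $r$ survey rounds of $T$ questions each attain the bound of Theorem 3.5.*

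## 4 LIMITS OF PARTIAL NETWORK DATA

This section shows which features of the survey matter. The target is the global effect, and $D$ is an integer.

### 4.1 CENSUSES, FIXED TRAITS AND THE DIRECTION OF THE QUESTION

To isolate the role of reciprocity, we also consider directed interference. There $N_i\ni i$ is an arbitrary set of people who influence $i$, and $B_i=\{e:N_e\cap N_i\neq\emptyset\}$.

Suppose $j$ answers about $\{i:j\in N_i\}$, the people whom $j$ influences. Then Theorems 3.2, 3.4 and 3.5 hold unchanged. Their proofs use only the symmetry of the relation $e\in B_i$ and the fact that, for $j\in N_i$, the set on which $j$ reports contains $i$ and lies in $B_i$.

**Theorem 4.1** (Lower bounds). *Each statement holds even if the estimator is shown the entire network after treatment is assigned.*

*(a) Every procedure has risk at least $D/(2n)$, even if it knows $G$ in advance.*

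*(b) Fix a partition of the population into $K$ cells, and let the survey report everyone's number of friends in every cell. If $n\ge4$ and $\log_2n\le D\le n/(2K)$, every procedure has risk at least $1/(8K)$.*

*(c) In the directed model, suppose each $i$ reports only on $N_i$ and sends at most $s$ bits, over any number of adaptive rounds. If $s\le\sqrt{D/12}-\log_2n-2$, every procedure has risk at least $1/4$.*

Part (a) is a standard argument with disjoint clusters, included to fix the benchmark.

Part (b) shows that ARD on a few predetermined traits, such as caste or gender, must be supplemented by assumptions on the graph or the outcomes. The case $K=1$ includes having no survey. Hence, when $\log_2n\le D=o(n)$, uniform consistency is impossible with no baseline question and possible with a single binary one.

Part (c) shows that the useful question is whom a person influences. Asking who influences them requires on the order of $\sqrt D$ bits per person once $D\gg\log^2n$.

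### 4.2 THE LOGARITHMIC FACTOR

**Theorem 4.2** (Sharpness for the list design). *Fix $\gamma\in(0,1/2)$. There is $c_\gamma>0$ such that, for all large $n$ and $n^\gamma\le D\le n^{1-\gamma}$, every estimator under the list design has risk at least $c_\gamma(D/n)\log n$. This holds even if the estimator sees every $F(j)$ as well as the marks and outcomes.*

In this range, the minimax risk of the list experiment is therefore exactly of order $(D/n)\log n$, and (1) attains it.

## 5 CONCLUSION

Under bounded neighborhood interference on an undirected graph, an experimenter does not need to measure, model or reconstruct the network. One randomized binary question gives the worst-case precision of a census up to a logarithmic factor, together with asymptotically valid confidence intervals.

Several limitations remain. First, Theorem 4.2 concerns the list design only, and we do not know whether another one-bit survey avoids the logarithm. Second, optimality is in the worst case over $\mathcal M(n,D)$; on particular graphs a census may help more. Third, everyone must answer accurately. The bit count measures what is recorded, not the effort of reading the list, and forgotten friends can cause bias. Fourth, we have not optimized constants or studied finite-sample behavior. Our bound on the relative remainder in Theorem 3.4 decays only like $L^{-1/4}$, so the results are most relevant when $n/D$ is large.

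## A BACKGROUND AND PROOFS

Integrals without limits are over $(0,\infty)$. We use three classical results.

- **Bessel bounds** (Watson, 1944). For $x>0$, $|J_1(x)|\le\min(x/2,\,Cx^{-1/2})$. Also $\int J_1(x)^2x^{-1}\,\mathrm dx=1/2$.
- **Hardy's inequality** (Hardy et al., 1952). For $f\ge0$, $\int\big(\int_s^\infty f\big)^2\mathrm ds\le4\int t^2f(t)^2\,\mathrm dt$.
- **The Efron–Stein inequality** (Boucheron et al., 2013). If $Z$ is a square-integrable function of independent variables and $Z^{(e)}$ results from resampling the $e$th, then $\operatorname{Var}Z\le\frac12\sum_e\mathbb E(Z-Z^{(e)})^2$.

### A.1 PROPERTIES OF THE KERNEL

**Lemma A.1.** *For $D,L\ge1$:*

*(a) $\int e^{-st}w(t)\,\mathrm dt=1-\exp\{-\lambda/(D+s)\}$ whenever $\operatorname{Re}s>-D$.*

*(b) $|W|\le\lambda$ and $\int e^tw^2\le\lambda$. Moreover $\lambda^{-1}\int e^tw^2\to1$ as $L\to\infty$, uniformly in $D$.*

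*(c) $\int|w|\le CL^{1/4}$, $\ \int te^tw^2\le C\sqrt L$, and $\int t^2w^2\le C\sqrt L/D$.*

*Proof.* (a) The absolute values of the terms of $\kappa(u)$ sum to at most $e^{2\sqrt u}$, so we may integrate term by term. With $z=D+s$,

$$\int\lambda\kappa(\lambda t)e^{-zt}\,\mathrm dt=\sum_{m\ge0}\frac{(-1)^m(\lambda/z)^{m+1}}{(m+1)!}=1-e^{-\lambda/z}.$$

(b) The Bessel bounds give $|\kappa(u)|\le\min(1,Cu^{-3/4})$ and $\int\kappa^2=1$. Since $D\ge1$, we get $|W|\le\lambda$. Substituting $u=\lambda t$,

$$\int e^{-2u/L}\kappa(u)^2\,\mathrm du\le\lambda^{-1}\int e^tw^2\le1.$$

The left side tends to 1 by monotone convergence.

(c) Use the same substitution, together with $e^{t-2Dt}\le e^{-Dt}$. The three integrals are at most

$$C\int u^{-3/4}e^{-u/L}\,\mathrm du,\qquad C\int u^{-1/2}e^{-u/L}\,\mathrm du,\qquad \frac C\lambda\int u^{1/2}e^{-2u/L}\,\mathrm du,$$

which have the stated orders. □

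### A.2 PROOF OF LEMMA 3.1

Give each $e\in B_i\setminus\{i\}$ an independent unit-rate Poisson process, and realize $\xi_e$ as its first point. Add a dummy process of rate $D-b_i+1$. The superposition is a Poisson process of rate $D$. Label each point by the process it came from. The successive labels are i.i.d. and independent of the arrival times.

Condition on $\xi_i=t$ and $\sigma_i=\sigma$. For $j\in N_i$ we have $i\in N_j\subseteq B_i$. So $F(j)$ is the first label before time $t$ that lies in $N_j$, and it is $i$ if there is no such label. Hence $Y_i$ is a function of the colors and of the sequence of labels before time $t$.

Let $c_k$ be the mean of this function when it is applied to the first $k$ labels. Then $c_k\in[-1,1]$ and $c_k$ does not depend on $t$. For $k=0$, every $j\in N_i$ has $F(j)=i$, so $c_0=Y_i(\boldsymbol a^\sigma)$. The number of points before $t$ is Poisson with mean $Dt$ and is independent of labels and colors. This gives the formula. □

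### A.3 PROOF OF THEOREM 3.2

**Bias.** By the definition of $W$,

$$\mathbb E\widehat\tau=\frac1n\sum_i\int w(t)\big(\mu_i^+(t)-\mu_i^-(t)\big)\,\mathrm dt.$$

Put $q_k=\int w(t)e^{-Dt}(Dt)^k/k!\,\mathrm dt$. Since $|w(t)|\le\lambda e^{-Dt}$, Fubini's theorem and Lemma A.1(a) give

$$\sum_{k\ge0}q_kz^k=1-\exp\Big(-\frac L{2-z}\Big)\qquad(|z|<2).$$

On this disc, $\operatorname{Re}\frac1{2-z}>\frac14$. Cauchy's estimate therefore yields

$$\big|q_k-\mathbf 1\{k=0\}\big|\le2^{-k}e^{-L/4}.$$

If $b_i\le D$, Lemma 3.1 now gives $|\int w\mu_i^\sigma-Y_i(\boldsymbol a^\sigma)|\le2e^{-L/4}$. For any other $i$, this difference is at most $1+\int|w|\le CL^{1/4}$. Thus

$$|\mathbb E\widehat\tau-\tau|\le4e^{-L/4}+CL^{1/4}\pi_D. \tag{4}$$

**Decomposition.** Let $\varepsilon_i=Y_i-Y_i(\boldsymbol a^{\sigma_i})$, and write $\widehat\tau=n^{-1}\sum_iX_i+R$, where

$$X_i=2\sigma_iW(\xi_i)Y_i(\boldsymbol a^{\sigma_i}),\qquad R=\frac2n\sum_i\sigma_iW(\xi_i)\varepsilon_i.$$

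The $X_i$ are independent, and $\mathbb EX_i^2\le4\int e^tw^2\le4\lambda$. So their average has variance at most $4\lambda/n$.

We have $\varepsilon_i=0$ unless another member of $B_i$ precedes $i$. Given $\xi_i=t$, that event has probability at most $b_it$. Hence

$$\mathbb E\big[W(\xi_i)^2\mathbf 1\{\varepsilon_i\ne0\}\big]\le b_i\int te^tw^2\le Cb_i\sqrt L. \tag{5}$$

**Variance of the remainder.** Resample the mark of person $e$, and use primes for the new values. Put $\zeta=\min(\xi_e,\xi_e')$.

For $i\ne e$, the outcome $Y_i$ can change only if $i\in B_e$ and $\xi_i>\zeta$. Indeed, $Y_i$ depends only on marks in $B_i$. And if $\xi_i<\zeta$, then no $j\in N_i$ has $F(j)=e$, either before or after resampling. Therefore

$$|R-R^{(e)}|\le\frac2n\Big(|W(\xi_e)\varepsilon_e|+|W(\xi_e')\varepsilon_e'|+2H_e\Big),\qquad H_e=\sum_{i\in B_e\setminus\{e\}}|W(\xi_i)|\mathbf 1\{\xi_i>\zeta\}.$$

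Given $\zeta=s$, the terms of $H_e$ are independent, so

$$\mathbb E[H_e^2\mid\zeta=s]\le b_e\int_s^\infty e^tw^2+b_e^2\Big(\int_s^\infty|w|\Big)^2.$$

The density of $\zeta$ is at most 2. Fubini's theorem, Hardy's inequality and Lemma A.1(c) give

$$\mathbb EH_e^2\le2b_e\int te^tw^2+8b_e^2\int t^2w^2\le C\sqrt L\,(b_e+b_e^2/D).$$

Combining this with (5), $|\varepsilon_e|\le2$ and the Efron–Stein inequality,

$$\operatorname{Var}R\le\frac{C\sqrt L}{n^2}\sum_e\big(b_e+b_e^2/D\big). \tag{6}$$

**Conclusion.** We have $\operatorname{Var}\widehat\tau\le8\lambda/n+2\operatorname{Var}R$ and $b_e\le D+b_e^2/D$. Together with (4) and (6), these prove (3). On $\mathcal M(n,D)$ we have $\pi_D=0$ and $\sum_ib_i^2\le nD^2$. The choice $L=2\log(en/D)$ gives $e^{-L/2}\le D/n$, which proves (2). □

**Truncating the list.** Cutting the list at $L/D$ does not change the outcome of any listed person. The estimator therefore changes by at most $\frac2n\sum_i|W(\xi_i)|\mathbf 1\{\xi_i>L/D\}$. This sum has variance at most $4\lambda/n$ and mean at most $C\int_{L^2}^\infty u^{-3/4}e^{-u/L}\,\mathrm du\le Ce^{-L}$. So (2) is preserved.

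### A.4 PROOF OF COROLLARY 3.3

(a) Take $D=n(D_q/n)^{2q/(2q+1)}\in[D_q,n]$ and $L=2\log(en/D)$. Markov's inequality gives $\pi_D^2\le(D_q/D)^{2q}=D/n$. Since $q\ge2$, we also have $\sum_ib_i^2\le nD_q^2\le nD^2$. Now apply (3).

(b) We use Lepski's method. For $0\le k\le K=\lceil\log_2n\rceil$, let $\widehat\tau^{(k)}$ be the estimator tuned for $D=\min(2^k,n)$, and let $V_k$ be the corresponding right side of (2). Let $I_k$ be the closed interval with center $\widehat\tau^{(k)}$ and radius $\sqrt{(K+1)V_k/\alpha}$. Take the smallest $\widehat k$ for which $\bigcap_{k\ge\widehat k}I_k$ is nonempty, and return the midpoint of this intersection.

Let $k^*$ be the smallest $k$ with $2^k\ge\max_ib_i$. By Markov's inequality and a union bound, with probability at least $1-\alpha$ every $I_k$ with $k\ge k^*$ contains $\tau$. Then $\widehat k\le k^*$, so both the estimate and $\tau$ lie in $I_{k^*}$. The length of this interval satisfies the stated bound. □

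### A.5 PROOF OF THEOREM 3.4

Put $s_n^2=4v_n\lambda/n$. The hypotheses give $L\to\infty$, $\lambda\to\infty$, $\lambda/n\to0$ and $s_n^2\asymp LD/n$.

By (4), the squared bias is $O(D/n)$. By (6), $\operatorname{Var}R=O(\sqrt L\,D/n)$. Both are $o(s_n^2)$, so

$$\widehat\tau-\tau=\frac1n\sum_i(X_i-\mathbb EX_i)+o_P(s_n).$$

Lemma A.1(a) gives $\int w=1-e^{-L}$, so $|\mathbb EX_i|\le2$. Lemma A.1(b) gives $n^{-2}\sum_i\mathbb EX_i^2=(1+o(1))s_n^2$. The leading term therefore has variance $(1+o(1))s_n^2$. Since $|X_i|/n\le2\lambda/n=o(s_n)$, Lindeberg's theorem gives $(\widehat\tau-\tau)/s_n\to_dN(0,1)$.

For the variance estimator, $n^{-2}\sum_iX_i^2$ has mean $(1+o(1))s_n^2$ and variance at most $16\lambda^3/n^3=o(s_n^4)$. By (5),

$$\mathbb E\Big|\widehat s^{\,2}-n^{-2}\sum_iX_i^2\Big|\le C\sqrt L\,D/n=o(s_n^2).$$

Hence $\widehat s^{\,2}/s_n^2\to_P1$, and Slutsky's lemma completes the proof. □

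### A.6 PROOFS OF THEOREM 3.5 AND COROLLARY 3.6

**Bias.** If $i\in S_1$, every $j\in N_i$ receives $a_j^+$. So the first term of $\widehat\tau_m$ is unbiased for $n^{-1}\sum_iY_i(\boldsymbol a^+)$.

For the second term, fix $i$. After revealing $S_1,\dots,S_{2k}$, label each $j\in N_i$ as *odd*, *even* or *unclaimed*, according to the first revealed group that meets $N_j$. These labelings $x_0,x_1,\dots$ form a time-homogeneous Markov chain. Call its transition matrix $P$. The chain moves only if one of the two new groups meets $B_i$, which has probability at most $2\rho D$. Hence $I-P$ has norm at most $4\rho D$ as an operator in the supremum norm.

Let $f(x)$ be the outcome of $i$ when the people labeled odd receive $\boldsymbol a^+$ and the rest of $N_i$ receive $\boldsymbol a^-$. Then $f(x_0)=Y_i(\boldsymbol a^-)$. If $i\in S_{2k}$, nobody in $N_i$ remains unclaimed after step $k$, so $Y_i=f(x_k)$. Moreover, $f(x_k)$ does not depend on $S_{2k}$. Thus $\mathbb E[Y_i\mid i\in S_{2k}]=P^kf(x_0)$, and

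$$\Big|f(x_0)-\sum_{k=1}^m(-1)^{k+1}\binom mkP^kf(x_0)\Big|=\big|(I-P)^mf(x_0)\big|\le(4\rho D)^m.$$

The squared bias is therefore at most $(D/n)^{2m/(2m+1)}$.

**Variance.** Write $\widehat\tau_m=(n\rho)^{-1}\sum_i\omega_iY_i$. Here $|\omega_i|\le2^m$, and $\omega_i=0$ outside $S=\bigcup_kS_k$.

Resample the memberships of person $e$. Nothing changes unless $e$ lies in $S$ before or after, which has probability at most $4m\rho$. In that case, the change is at most $2^{m+1}(1+Z_e)/(n\rho)$, where $Z_e=|S\cap B_e\setminus\{e\}|$.

The variable $Z_e$ is independent of the memberships of $e$, and it is binomial with mean at most $2m\rho D\le1$. So $\mathbb E(1+Z_e)^2\le5$. The Efron–Stein inequality gives

$$\operatorname{Var}\widehat\tau_m\le\frac{40\,m4^m}{n\rho}=160\,m^24^m(D/n)^{2m/(2m+1)}.$$

This proves the theorem.

For the corollary, in round $s$ ask about the sets of people within distance $s-1$ of each $S_k$, $k\le T$. These sets are known from the earlier answers. After $r$ rounds we know which groups lie within distance $r$ of each person. Apply the theorem to the graph that joins people at distance at most $r$. □

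### A.7 PROOF OF THEOREM 4.1

In each part, we draw a random population and bound the average risk from below. Say that $i$ has *type $(u,v)$* if its outcome is $u$ when all of $N_i$ is treated, $v$ when none of $N_i$ is treated, and 0 otherwise. All the $u$'s and $v$'s below are independent uniform signs, and they are independent of the graph and the assignment. People not given a type are isolated and have outcome 0.

(a) Take $M=\lfloor n/D\rfloor\ge n/(2D)$ disjoint cliques of size $D$. Give the members of clique $k$ type $(u_k,v_k)$. Any assignment leaves at least one sign per clique unobserved. So the conditional variance of $\tau$ given the data is at least $M(D/n)^2\ge D/(2n)$.

(b) In cell $k$, fix a subset whose size $n_k$ is the largest possible multiple of $D$. Then $\sum_kn_k\ge n-KD\ge n/2$. Partition each subset uniformly at random into cliques of size $D$, and give all its members type $(u_k,v_k)$. The survey answers are the same for every such graph, so $\boldsymbol A$ is independent of $G$.

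In each subset, choose a treatment arm that contains at most half of its members. A given clique lies inside that arm with probability at most $2^{-D}$. The probability that any clique does so is at most $(n/D)2^{-D}\le1/2$. Otherwise, one sign per cell is unobserved, and the conditional variance of $\tau$ is at least $\sum_k(n_k/n)^2\ge1/(4K)$.

(c) Let $d=\lfloor\sqrt{D/12}\rfloor$, so that $0\le s\le d-\log_2n-1$. Let $N_i$ consist of $i$ and $d$ independent uniform draws from the population. Give everyone the same type $(u,v)$.

By Chernoff's bound, with probability at least $1-n2^{-6d}\ge3/4$, every person belongs to at most $6d$ of the sets $N_i$. In that case $b_i\le6d(d+1)\le D$ for all $i$.

For each assignment vector, designate an arm with at most $n/2$ people as its minority arm. Fix the procedure's randomness and all the sets other than $N_i$. As $N_i$ varies, at most $2^s$ assignments can result. So $N_i$ lies in the minority arm of the realized assignment with probability at most $2^{s-d}$. The probability that this happens for some $i$ is at most $1/2$.

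Hence, with probability at least $1/4$, the population is in the class and one of $u,v$ is unobserved. On that event, $\tau=u-v$ has conditional variance at least 1. □

### A.8 PROOF OF THEOREM 4.2

We construct two priors whose effects are separated but whose data are close in total variation.

**The graph.** Let $h=\lfloor n/2\rfloor$, $d=\sqrt D/3$ and $p=d/h$. Take disjoint sets $\mathcal I,\mathcal J$ of size $h$, and join each pair in $\mathcal I\times\mathcal J$ independently with probability $p$. With probability $1-o(1)$ all degrees are at most $2d$, and then $b_i\le1+4d^2\le D$ for all $i$.

**The outcomes.** Let $K=\lfloor(\gamma/8)\log_9n\rfloor$, and let $U_{K-1}$ be the Chebyshev polynomial of the second kind. Then $Q(y)=K^{-2}U_{K-1}(\sqrt y)^2$ is a polynomial of degree $K-1$ with

$$Q(1)=1,\qquad 0\le Q(y)\le\min\Big\{1,\frac1{K^2(1-y)}\Big\}\quad(0\le y<1).$$

Write $y^KQ(y)=\sum_{l=K}^{2K-1}\beta_ly^l$. The recursion $U_{k+1}=2xU_k-U_{k-1}$ gives $\sum_l|\beta_l|\le9^K\le n^{\gamma/8}$.

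Define $z_l\in[1/2,1]$ by $1-p+pz_l=e^{-pl/(4K)}$. For a small constant $\eta>0$, set

$$\delta^2=\eta DK/n,\qquad g(k)=\delta\sum_l\beta_lz_l^k.$$

Then $g(0)=\delta$, and $|g|\le9^K\delta\le1$ for large $n$.

Let $k_i(\boldsymbol a)$ count the untreated members of $N_i$, and let the $V_i$ be independent and uniform on $[-1,1]$. Under the first prior, for $i\in\mathcal I$, put $Y_i(\boldsymbol a)=1$ if $V_i\le a_i\,g(k_i(\boldsymbol a))$ and $Y_i(\boldsymbol a)=-1$ otherwise. All other outcomes are 0. The second prior is the same with $g$ replaced by 0.

Under the second prior, $\tau=0$. Under the first, $\tau=\frac2n|\{i\in\mathcal I:0<V_i\le\delta\}|$. Since $n\delta\to\infty$, this is at least $\delta/3$ with probability $1-o(1)$.

**The conditional law of the outcomes.** Let $\mathcal F$ be generated by the marks and the map $F$. These have the same law under both priors, and they determine $\boldsymbol A$. Given the marks, observing $F$ is equivalent to learning two things about each pair $(i,j)\in\mathcal I\times\mathcal J$:

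- It is an edge if $F(i)=j$ or $F(j)=i$.
- It is not an edge if $\xi_j<\xi_{F(i)}$ or $\xi_i<\xi_{F(j)}$.

Call the remaining pairs *free*. Given $\mathcal F$, they are edges independently with probability $p$.

For $i\in\mathcal I$, let $M_i$ count the untreated $j$ for which $(i,j)$ is free. Then $k_i(\boldsymbol A)=r_i+\mathrm{Bin}(M_i,p)$, where $r_i$ is $\mathcal F$-measurable and the binomials are conditionally independent. So, under the first prior, the $Y_i$ for $i\in\mathcal I$ are conditionally independent signs with means

$$\theta_i=A_i\,\delta\sum_l\beta_lz_l^{r_i}y_i^l,\qquad y_i=e^{-pM_i/(4K)}.$$

Under the second prior, they are independent fair signs. For every $i\in\mathcal I$,

$$|\theta_i|\le\delta\,9^Ke^{-pM_i/4}. \tag{7}$$

If $F(i)=i$, every known friend $j$ of $i$ has $F(j)=i$ and so shares the treatment of $i$. Hence $A_i=0$ or $r_i=0$, and $|\theta_i|\le\delta y_i^KQ(y_i)$. Since $y/(1-y)\le4K/x$ for $y=e^{-x/(4K)}$, it follows for $K\ge2$ that

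$$|\theta_i|\le\delta\,\phi(pM_i)\quad\text{if }F(i)=i,\qquad\phi(x)=e^{-x/8}\min\Big\{1,\frac4{Kx}\Big\}. \tag{8}$$

The function $\phi$ is decreasing, and $\int\phi^2\le8/K$.

**A lower bound on $M_i$.** Let $t_0=1/(Kd^2)$. We claim that, for a suitable $c>0$, the following event $\mathcal E\in\mathcal F$ has probability $1-o(1)$:

$$pM_i\ge c\min(d^2\xi_i,\,d)\quad\text{for all }i\in\mathcal I\text{ with }\xi_i\ge t_0.$$

For $t\in[t_0,1/d]$, let $Z(t)$ count the untreated $j\in\mathcal J$ with $\xi_j>1$ and $\xi_{F(j)}<t$. Note that $ht_0\ge cn^\gamma/\log n$. By Chernoff's bound, except with probability $O(e^{-n^{\gamma/2}})$:

- $\mathcal I$ has between $ht/4$ and $ht$ people of each color with position below $t$;
- $\mathcal J$ has at least $h/4$ people with position above 1.

Condition on such marks. Each of the latter people is counted by $Z(t)$ if, among the former, they have a friend of color $-1$ and none of color $+1$. These events are independent, and each has probability at least $(1-e^{-td/4})(1-p)^{ht}\ge c\,td$. A second Chernoff bound gives $Z(t)\ge c\,htd$, with an exceptional probability of the same order.

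Take a union bound over the $O(\log n)$ points $2^kt_0\le1/d$. Because $Z$ is nondecreasing, the inequality extends to all $t\in[t_0,1/d]$ with $c$ halved.

Also, with probability at least $1-he^{-d/2}$, every $i\in\mathcal I$ has $\xi_{F(i)}\le1$. Then each $j$ counted by $Z(\min(\xi_i,1/d))$ is untreated and forms a free pair with $i$. This proves the claim.

**Conclusion.** The density of $\xi_i$ is at most 1. By (8), the people with $F(i)=i$ contribute to $\mathbb E[\mathbf 1_{\mathcal E}\sum_i\theta_i^2]$ at most

$$h\delta^2\Big[t_0+\int\phi(cd^2t)^2\,\mathrm dt+\phi(cd)^2\Big]\le\frac{Ch\delta^2}{Kd^2}\le C\eta.$$

For the others, use (7) and $\mathbb P(F(i)\ne i\mid\xi_i=t)\le td$. Their contribution is at most

$$h\delta^281^K\Big[t_0^2d+d\int te^{-cd^2t/2}\,\mathrm dt+e^{-cd/2}\Big]\le\frac{Ch\delta^281^K}{d^3}=o(1),$$

because $81^K\le n^{\gamma/4}$ and $d\ge n^{\gamma/2}/3$.

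Given $\mathcal F$, the Kullback–Leibler divergence of the first outcome law from the second is at most $\sum_i\theta_i^2$. By Pinsker's and Jensen's inequalities, the total variation distance between the two laws of the data is at most $\mathbb P(\mathcal E^c)+\sqrt{C\eta+o(1)}$. This is below $1/2$ for small $\eta$ and large $n$.

For any estimator, the two error probabilities of the test $\widehat\tau>\delta/6$ therefore sum to at least $1/2$. So under one of the priors, with probability at least $1/4-o(1)$, the population lies in $\mathcal M(n,D)$ and $|\widehat\tau-\tau|\ge\delta/6$. The risk is thus at least $c\delta^2\ge c_\gamma(D/n)\log n$. □
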